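# Statistical Inference when the Correct Reduced Treatment Mechanism is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the treatment specific mean, estimated from $n$ independent observations of baseline covariates, a binary treatment and a bounded outcome. Its efficient influence curve is collaboratively double robust: both nuisance parameters may be wrong, provided the propensity score is correct for a reduction of the covariates that determines the error of the outcome regression. Collaborative targeted maximum likelihood estimators (C-TMLE) search a nested sequence of such reduced treatment mechanisms. We ask whether any estimator can be relied on whenever some member of the sequence is correct.

Each member by itself gives root-$n$ inference without smoothness assumptions. Yet with two members there need be no uniformly consistent estimator, even if both candidates and the covariate distribution are known. If the richest proper reduction has $k$ levels, the minimax rate is $n^{-1/2}+\min\{1,k^{1/2}(k\wedge n)^{1/4}/n\}$, so that root-$n$ estimation is possible exactly when $k=O(n^{2/3})$. If it has dimension $d$ and the error of the outcome regression has Hölder smoothness $s$, the rate is $n^{-1/2}+n^{-3s/(2d)}$. A bounded covariate density moves the threshold from $s=d/3$ to $s=d/4$. The rates are attained by selecting the mechanism with a balance test. Strictly inside the root-$n$ range, the resulting Wald intervals are uniformly valid.

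## 1 Introduction

Let $O_1,\dots,O_n$ be independent draws from a distribution $P_0$, and let $\psi_0=\Psi(P_0)$ be a real valued target parameter. A robustness property of an estimating function is a list of models in each of which that function is unbiased. It becomes a property of an estimator only if the estimator performs well on the union of these models, without being told which one holds. For ordinary double robustness this step costs nothing. We determine what it costs for collaborative double robustness.

Let $O=(W,A,Y)$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $Pf=\int f\,dP$, $\bar g_0(W)=E_0(A\mid W)$ and $\bar Q_0(W)=E_0(Y\mid A=1,W)$. The target is $\psi_0=P_0\bar Q_0$. All distributions below satisfy $\bar g_0\ge\delta$ for a fixed $\delta\in(0,1/10]$. The uncentered efficient influence curve $D(\bar Q,\bar g)=\bar Q+A(Y-\bar Q)/\bar g$ satisfies

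$$
P_0D(\bar Q,\bar g)-\psi_0=P_0\Big(\frac{A}{\bar g}-1\Big)(\bar Q_0-\bar Q). \tag{1}
$$

The right side vanishes if $\bar g=E_0(A\mid W^r)$ for a function $W^r$ of $W$ that determines the residual $\bar Q_0-\bar Q$. This is collaborative double robustness (van der Laan and Gruber, 2010). Van der Laan (2012, Section 5) calls such a $\bar g$ a reduced treatment mechanism. His Theorem 4 gives an influence curve under the assumption that the fitted propensity score converges to one. He then proposes a forward selection algorithm, running through nested sets of covariates, that is meant to bring this about.

To ask whether such a search can succeed, we give the statistician its candidates in advance. Fix a working regression $\bar Q$ with values in $[0,1]$. Fix reductions $W^1,\dots,W^J=W$, where $J\ge2$ and each is a function of the next, and working mechanisms $\bar g_j(W^j)\in[\delta,1]$. Let $\mathcal H_j$ be a class of functions of $W^j$, with $\mathcal H_J$ unrestricted. Define

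$$
\mathcal M_0=\{P_0:\bar Q_0=\bar Q\},\qquad
\mathcal M_j=\{P_0:E_0(A\mid W^j)=\bar g_j,\ \ \bar Q_0-\bar Q\in\mathcal H_j\},
$$

with equalities understood almost surely. The double robust model is $\mathcal M_0\cup\mathcal M_J$. We call $\mathcal M^c=\bigcup_{j=0}^J\mathcal M_j$ the *collaborative model*. By (1), the sample mean of $D(\bar Q,\bar g_j)$ is unbiased on $\mathcal M_0\cup\mathcal M_j$, with variance $O(1/n)$. Our question is how well $\psi_0$ can be estimated on $\mathcal M^c$.

Later work on collaborative estimators gives asymptotic results at a fixed distribution, under conditions on the fitted or selected nuisance parameters (Ju et al., 2018; Díaz, 2018; Benkeser et al., 2020; de Aguas, 2026). Work on double robust inference takes one of the two full nuisance parameters to be well estimated (Benkeser et al., 2017; Bonvini et al., 2024; L. van der Laan et al., 2024). We know of no uniform guarantee and no lower bound for the collaborative model. Our criterion is uniform performance, as advocated for this parameter by Robins and Ritov (1997). That a union of models can be harder than each member is known for Gaussian linear functionals (Cai and Low, 2004).

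The article is organized as follows. Section 2 shows that uniform consistency on $\mathcal M^c$ is impossible in general. Section 3 constructs an estimator and confidence intervals for discrete reductions and for smooth residuals, and extends them to estimated working models. Section 4 shows that its rates are optimal. Section 5 is a discussion, and the proofs are in the Appendix.

## 2 Estimation in the collaborative model when the residual is unrestricted

Two covariates and two candidates suffice for a negative answer.

**Theorem 1.** *Let $W=(V,Z)$, where it is known that $V$ is uniform on $[0,1]$ and $Z$ is an independent fair sign.*

**Working functions:** *Let $W^1=V$, $W^2=W$, $\bar Q=\bar g_1=1/2$ and $\bar g_2=1/2+Z/5$. Let $\mathcal H_1$ contain all measurable functions of $V$.*

*Then, for every $n$ and every estimator $\psi_n$,*

$$
\sup_{P\in\mathcal M_1\cup\mathcal M_2}\Pr{}_P\{|\psi_n-\Psi(P)|\ge 1/21\}\ge 1/2 .
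$$

This is the situation for which the C-TMLE was designed. Under $\mathcal M_1$ the covariate $Z$ does not enter the outcome regression and may be dropped. Under $\mathcal M_2$ the full propensity score is known. The theorem does not contradict Theorem 4 of van der Laan (2012), which assumes that a correct mechanism has been found. It shows that no algorithm can be relied on to find one.

The proof gives a second conclusion. It exhibits two fixed distributions, one in each model, with different values of $\Psi$ and the same law of $(Z,A,Y)$. Any estimator that uses $W$ only through $\bar Q,\bar g_1,\bar g_2$ is therefore inconsistent at one of them. This covers fluctuations along the clever covariates $A/\bar g_j$, regressions on these fits, and cross-validated selection among the results.

### 2.1 Comparison with multiple robustness

Put $U_l=A/\bar g_l-1$. If every candidate claims to be the *full* propensity score, a finite list can be combined at the root-$n$ rate (see Han and Wang, 2013). Indeed, if $\bar g_j=\bar g_0$, then the absolute bias of candidate $l$ is at most

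$$
P_0|\bar g_j/\bar g_l-1|=P_0\,U_l\,\mathrm{sign}(\bar g_j-\bar g_l).
$$

This is the mean of a known function, and it would be zero if candidate $l$ were correct. A biased candidate is thus exposed by finitely many moment conditions.

If $\bar g_j$ is only a reduced mechanism, the bias of candidate $l>j$ is the inner product of the residual with the imbalance $E_0(U_l\mid W^j)$. The working functions no longer determine the direction of that imbalance, so it has to be detected nonparametrically.

## 3 Collaborative double robust inference when the reduction is discrete or the residual is smooth

We consider three cases. In all of them $W$ itself may be arbitrary, as may the residual under $\mathcal M_J$.

**(D)** $W^{J-1}$ has $k$ possible values, where $k$ may depend on $n$. Each $\mathcal H_j$ contains all functions of $W^j$ with values in $[-1,1]$.

**(S)** $W^{J-1}\in[0,1]^d$, and the earlier reductions are sub-vectors of it. For $j<J$, $\mathcal H_j$ is the Hölder ball of order $s>0$ and radius $L\ge1$. That is, derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

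**(SB)** As in (S), and in addition $W^{J-1}$ has a Lebesgue density bounded by $L$. Here we take $s\ne d/4$.

The minimax rate will be $n^{-1/2}+\rho_n$, with $\rho_n$ as follows.

| Case | $\rho_n$ | Root-$n$ range |
|---|---|---|
| (D) | $\min\{1,\ k^{1/2}(k\wedge n)^{1/4}/n\}$ | $k=O(n^{2/3})$ |
| (S) | $n^{-3s/(2d)}$ | $s\ge d/3$ |
| (SB) | $n^{-2s/d}$ | $s>d/4$ |

Our estimator uses the richest mechanism that passes a balance test. It has one threshold $\lambda\ge1$.

**Sample split:** Let $m=\lfloor n/4\rfloor\ge2$. Set aside a training sample and a selection sample, each of size $m$. The remaining $n_e$ observations form the evaluation sample, with empirical distribution $P_n^e$. Put $h_{n,1}=0$. For each $l=2,\dots,J$, carry out the next three steps with $V=W^{l-1}$.

**Basis functions:** For $t=0,\dots,T$ we use a partition of the range of $V$ into $k_t$ cells and a vector $\phi_t(v)$ with one block of $q$ coordinates per cell. Only the block of the cell containing $v$ is nonzero, and the Euclidean norm satisfies $|\phi_t(v)|\le1$.

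In case (D), take $T=0$, $k_0=k$, and let $\phi_0$ list the indicators of the values of $V$, padded with zeros. Put $C_0=1$ and $\epsilon_0=0$.

In the other cases use successive dyadic partitions into cubes. Start with the first having at least $m^{1/3}$ cells. Stop at the first having at least $m^{3/2}$ cells in case (S), or $m^2$ cells in case (SB). The nonzero block lists the $q$ monomials of degree less than $s$, divided by $\sqrt q$, in coordinates that rescale the cell to the unit cube. Put $\epsilon_t=C_0k_t^{-s/d}$, where $C_0=C_0(s,d,L)$ is the approximation constant in (3) below.

**Reduced regression:** With sums over the training sample, let

$$
S_t=I+\sum_iA_i\phi_t(V_i)\phi_t(V_i)^\top,\qquad
\tilde\theta=S_0^{-1}\sum_iA_i\phi_0(V_i)\{Y_i-\bar Q(W_i)\}.
$$

Write $|x|_S^2=x^\top Sx$. Let $\hat\theta$ be the projection of $\tilde\theta$, in the norm $|\cdot|_{S_0}$, onto the vectors whose blocks have Euclidean norm at most $C_0$. Put $h_{n,l}=\hat\theta^\top\phi_0(V)$.

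**Balance statistic:** Let $\nu_t=k_t\wedge m$ in cases (D) and (S), and $\nu_t=k_t\wedge(m^2/k_t)$ in case (SB). Define

$$
b_0^2=k_0+m\epsilon_0^2,\qquad b_t^2=(k_t+m)\epsilon_t^2\ \ (t\ge1),\qquad
B=\sum_tb_t\nu_t^{1/4},\qquad w_t=\frac{b_t}{B\nu_t^{1/4}}.
$$

Let $K_t(v,v')=\phi_t(v)^\top S_t^{-1}\phi_t(v')$ and $K=\sum_tw_tK_t$. With a sum over the selection sample, put

$$
X_l=\sum_{i\ne i'}U_l(O_i)\,K(V_i,V_{i'})\,U_l(O_{i'}).
$$

**Selection:** Let $l_n$ be the largest $l\ge2$ with $X_l\le\lambda$, and let $l_n=1$ if there is none.

**Final estimator:** Put $D_n=D(\bar Q+h_{n,l_n},\bar g_{l_n})$, $\psi_n=P_n^eD_n$ and $\sigma_n^2=P_n^e(D_n-\psi_n)^2$.

Let $r_n$ be the largest value of $B/m+\epsilon_T$ over $l$. It is a known, nonrandom number.

**Theorem 2.** *Consider any of the cases (D), (S) and (SB).*

**Rate:** *There is a constant $C$, depending only on $\delta,J,s,d,L$, such that for all $\lambda\ge1$,*

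$$
\sup_{P_0\in\mathcal M^c}\Pr\{|\psi_n-\psi_0|>C\lambda(n^{-1/2}+\rho_n)\}\le C/\lambda .
$$

**Confidence intervals:** *Suppose that $\sqrt n\rho_n\to0$. Then $\sqrt n\,r_n\to0$. Take $\lambda=\lambda_n\to\infty$ with $\lambda_n\sqrt n\,r_n\to0$. Uniformly over $\mathcal M^c$,*

$$
\psi_n-\psi_0=(P_n^e-P_0)D_n+o_P(1/\sqrt n).
$$

*For each $a>0$, $\sqrt{n_e}(\psi_n-\psi_0)/\sigma_n$ converges to $N(0,1)$ uniformly over those $P_0\in\mathcal M^c$ with $P_0A(Y-\bar Q_0)^2\ge a$.*

Thus $\psi_n\pm1.96\,\sigma_n/\sqrt{n_e}$ is a uniformly valid interval. The selector need not find a correct mechanism. A wrong one may pass the test, but it is then too well balanced to cause much bias.

Case (D) shows where the rate comes from. There $h_{n,l}$ is a shrunken stratum mean of the residuals and $X_l$ is a chi-square type statistic. The bias is an inner product of the imbalance with the error of $h_{n,l}$. The residual must be estimated, which costs $(k/n)^{1/2}$. The imbalance need only be detected, which costs $(k\wedge n)^{1/4}n^{-1/2}$. The rate $\rho_n$ is the product of the two, capped at one.

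Normalizing cells by counts from an independent sample is the flattening device of Diakonikolas and Kane (2016), which the matrices $S_t$ extend to local polynomials. Liu et al. (2020) use second order U-statistics to test for bias in double robust estimators.

### 3.1 Estimated working models

The candidates in a C-TMLE are fitted from the data. Parametric fits, such as logistic regressions with bounded terms and coefficients, do not change the conclusion.

**Theorem 3.** *Let $\bar Q_\xi\in[0,1]$ and $\bar g_{j,\xi}\in[\delta,1]$ be indexed by $\xi$ in a convex subset of a Euclidean space, with uniformly bounded first and second derivatives in $\xi$.*

**Model:** *Let $\mathcal P$ be a set of distributions $P_0$, each belonging to the collaborative model formed with the working functions at $\xi_0=\xi(P_0)$.*

**Condition on the fits:** *Assume that an estimator of $\xi_0$ is asymptotically linear uniformly over $\mathcal P$, with uniformly bounded influence curve $IC_\xi$.*

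**Estimator:** *Remove another $m$ observations from the evaluation sample and estimate $\xi_0$ on them. Use this estimate in the regression and selection steps. In the final step, use an estimate computed on the evaluation sample.*

*Then for each $\alpha>0$ there are $\lambda$ and $C$ such that*

$$
\limsup_n\sup_{P_0\in\mathcal P}\Pr\{|\psi_n-\psi_0|>C(n^{-1/2}+\rho_n)\}\le\alpha .
$$

*If $\sqrt n\rho_n\to0$ and $\lambda_n$ is as in Theorem 2, then, uniformly over $\mathcal P$,*

$$
\psi_n-\psi_0=(P_n^e-P_0)(D_{n,\xi_0}+c_n^\top IC_\xi)+o_P(1/\sqrt n),
$$

*where $D_{n,\xi}=D(\bar Q_\xi+h_{n,l_n},\bar g_{l_n,\xi})$ and $c_n=\partial_\xi P_0D_{n,\xi}|_{\xi=\xi_0}$.*

Given the other samples, the leading term is an average of independent bounded variables, whose variance has the usual sandwich form.

## 4 Optimal rates when the reduced and full treatment mechanisms cross

Some condition on the working functions is needed for a lower bound, since nothing has to be selected if all $\bar g_j$ coincide. If the last two mechanisms are both correct, then $\bar g_{J-1}$ is a conditional mean of $\bar g_J$, which therefore either equals it or takes values on both sides of it. We assume the second alternative, with a margin.

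**Theorem 4.** *Consider any of the cases (D), (S) and (SB).*

**Crossing condition:** *Assume that there are $c_0>0$ and measurable maps $w_-,w_+$ such that, for every possible value $v$ of $W^{J-1}$, the covariate values $w_\pm(v)$ have reduction $v$ and satisfy*

$$
\begin{gathered}
\delta+c_0\le\bar g_J(w_-(v))\le\bar g_{J-1}(v)-c_0,\\
\bar g_{J-1}(v)+c_0\le\bar g_J(w_+(v))\le1-c_0,\\
c_0\le\bar Q(w_\pm(v))\le1-c_0 .
\end{gathered}
$$

*Then there are $c>0$ and $n_0$, depending only on $c_0,s,d,L$, such that for $n\ge n_0$ and every estimator $\psi_n$,*

$$
\sup_{P\in\mathcal M_{J-1}\cup\mathcal M_J}\Pr{}_P\{|\psi_n-\Psi(P)|\ge c(n^{-1/2}+\rho_n)\}\ge1/3 .
$$

Theorems 2 and 4 identify the minimax rate with no logarithmic gap. In case (D), uniform consistency is possible exactly when $k=o(n^{3/2})$. Applying Theorem 4 to the midpoint of an interval shows that the same rate governs the worst case length of uniformly valid 95% intervals. At the excluded value $s=d/4$ of case (SB), our proofs give bounds $n^{-1/2}$ and $n^{-1/2}\log n$.

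One could instead discard the reduced mechanisms and rely only on the structure of the residual. With $k$ strata and an unknown propensity score, root-$n$ estimation then requires $k=O(\sqrt n\log n)$ (Zeng et al., 2024). With a Hölder regression and an arbitrary propensity score, it requires $s\ge d/2$ (Robins et al., 2009). A reduced mechanism therefore has real value even when one does not know whether to trust it.

The proof hides a signal in rare strata among more frequent ones. This idea comes from lower bounds for testing closeness of two distributions (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). The exponents in the smooth cases have counterparts in two-sample testing under earth mover's and related distances (Do Ba et al., 2011; Tang and Yang, 2023).

## 5 Discussion

Collaborative double robustness of the efficient influence curve does not pass to an estimator for free. For a nested sequence, its cost is set by the richest proper reduction that one wishes to protect. With $p$ binary covariates in that reduction, the root-$n$ rate is kept up to $p\approx\frac23\log_2n$, and uniform consistency is lost at $p\approx\frac32\log_2n$.

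The difficulty lies in choosing a candidate. The union of the $J$ candidate Wald intervals is always a confidence *set* of total length $O(n^{-1/2})$, but its pieces can be far apart, and the data may be unable to decide among them.

We have treated a fixed number of nested candidates and known smoothness, and have made no claim about efficiency. Nesting cannot simply be dropped. In the proof of Theorem 1, the distribution in $\mathcal M_2$ has a propensity score and a residual that depend on $Z$ alone. The theorem therefore also applies to the two non-nested reductions $V$ and $Z$, although one of them is binary. We do not know the minimax rate for non-nested reductions with $k$ levels each.

## Appendix

### Proof of Theorem 1.

Take $Y$ binary, with $Y=0$ when $A=0$. For $\sigma:[0,1]\to\{-1,1\}$ with $\int\sigma=0$, define $R_\sigma$ by

$$
\bar g_0=\frac12+\frac{Z\{1+\sigma(V)\}}5,\qquad \bar Q_0=\frac{1+\sigma(V)}2 .
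$$

Then $\bar g_0\ge1/10$, $E(A\mid V)=1/2$, and the residual is a function of $V$. Hence $R_\sigma\in\mathcal M_1$, and $\Psi(R_\sigma)=1/2$.

Define $F$ by averaging the conditional law of $(A,Y)$ over the two values of $\sigma(V)$:

$$
F(A=1\mid W)=\frac12+\frac Z5,\qquad F(A=1,Y=1\mid W)=\frac14+\frac Z5 .
$$

Then $F\in\mathcal M_2$, and $(Z,A,Y)$ has the same law under $F$ as under every $R_\sigma$. The outcome regression of $F$ is $9/14$ at $Z=1$ and $1/6$ at $Z=-1$. Thus $\Psi(F)=17/42=1/2-2/21$.

Cut $[0,1]$ into $k$ equal intervals. On each, let $\sigma$ be an independent fair sign on the left half and its negative on the right half. Given covariates whose $V_i$ lie in distinct intervals, the $\sigma(V_i)$ are independent fair signs, so the data have the same conditional law as under $F$. The mixture of the $R_\sigma^n$ is therefore within $n^2/k$ of $F^n$ in total variation.

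The events $|\psi_n-1/2|<1/21$ and $|\psi_n-17/42|<1/21$ are disjoint. The error probabilities under the mixture and under $F$ thus sum to at least $1-n^2/k$. Let $k\to\infty$. □

### Proof of Theorem 2.

Let $P_0\in\mathcal M_j$, $h=\bar Q_0-\bar Q$ and $R_n=P_0D_n-\psi_0$. Constants $C$ depend only on $\delta,J,s,d,L$. The main task is to show that

$$
\Pr\{|R_n|>C\lambda r_n\}\le C/\lambda . \tag{2}
$$

**Approximation.** Fix $l\ge2$ with $l>j$. The classes are nested and contain zero, so $h\in\mathcal H_{l-1}$. There are vectors $\theta_0,\dots,\theta_T$ such that

$$
\begin{gathered}
\text{the blocks of }\theta_0\text{ have norm at most }C_0,\\
\text{the blocks of }\theta_t\text{ have norm at most }\epsilon_t\quad(t\ge1),\\
\Big\|h-\sum_{t'\le t}\theta_{t'}^\top\phi_{t'}\Big\|_\infty\le\epsilon_t\quad(t\ge0).
\end{gathered}\tag{3}
$$

In case (D) this is immediate. Otherwise let $h_t$ be the piecewise Taylor polynomial of $h$, of degree less than $s$, about the centers of the cubes at level $t$. Since $V$ has dimension at most $d$, we have $\|h-h_t\|_\infty\le Ck_t^{-s/d}$. Let $\theta_0$ represent $h_0$, and let $\theta_t$ represent $h_t-h_{t-1}$. All norms on polynomials of fixed degree on the unit cube are equivalent, which gives (3) for a large enough $C_0$.

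**Lemma 1.** *If $l\ge2$ and $l>j$, then $E|\hat\theta-\theta_0|_{S_0}^2\le Cb_0^2$, and $|\theta_t|_{S_t}\le b_t$ for $t\ge1$.*

**Proof.** Let $G$ have rows $A_i\phi_0(V_i)^\top$. Put $\varepsilon_i=A_i\{Y_i-\bar Q_0(W_i)\}$ and $\Delta_i=(h-\theta_0^\top\phi_0)(V_i)$. Then

$$
\tilde\theta-\theta_0=S_0^{-1}(G^\top\varepsilon+G^\top\Delta-\theta_0).
$$

The matrix $GS_0^{-1}G^\top$ has eigenvalues in $[0,1]$ and trace at most $qk_0$. Given the covariates and treatments, the $\varepsilon_i$ are independent and centered, with variance at most one. Since $S_0\succeq I$,

$$
E|\tilde\theta-\theta_0|_{S_0}^2\le3(qk_0+m\epsilon_0^2+C_0^2k_0).
$$

Projection onto a convex set containing $\theta_0$ does not increase this distance. Finally, (3) gives $|\theta_t|_{S_t}^2\le k_t\epsilon_t^2+m\epsilon_t^2$. □

For a kernel, let $\|\cdot\|$ denote the $L^2$ norm under two independent copies of $V$, with the training sample held fixed.

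**Lemma 2.** *For every $l\ge2$, the variable $\kappa=m\|K\|$ satisfies $E\kappa^2\le C$.*

**Proof.** We use exchangeability of leverages, as in Forster and Warmuth (2002). Add two independent observations to the training sample. Put

$$
x_i=A_i\phi_t(V_i),\qquad \tilde S=I+\sum_{i\le m+2}x_ix_i^\top,\qquad a_i=x_i^\top\tilde S^{-1}x_i .
$$

Since $|x_i|\le1$, we have $\tilde S\preceq3S_t$, and hence $S_t^{-1}\preceq3\tilde S^{-1}$. Both matrices are block diagonal. Positivity and the Cauchy–Schwarz inequality give

$$
E\|K_t\|^2\le\delta^{-2}E(x_{m+1}^\top S_t^{-1}x_{m+2})^2
\le9\delta^{-2}E\big[a_{m+1}a_{m+2}\,I(V_{m+1},V_{m+2}\text{ share a cell})\big].
$$

Within a cell the $a_i$ sum to at most $q$, and at most $k_t\wedge(m+2)$ cells are occupied. Averaging over ordered pairs of indices bounds the last expectation by $q^2\{k_t\wedge(m+2)\}/m^2$.

In case (SB) we also have $\|K_t\|^2\le L/k_t$, because $|K_t|\le1$ and $K_t$ vanishes unless its arguments share a cell. Thus $E\|K_t\|^2\le C\nu_t/m^2$ in all cases. Since $\sum_tw_t\nu_t^{1/2}=1$, Minkowski's inequality completes the proof. □

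**Lemma 3.** *Let $\mu_t=P_0U_l\phi_t$ and $\tau_l=m(m-1)\sum_tw_t\mu_t^\top S_t^{-1}\mu_t$. With probability at least $1-C/\lambda$, for all $l\ge2$,*

$$
\tau_l\le\lambda/2\ \Rightarrow\ X_l\le\lambda,\qquad X_l\le\lambda\ \Rightarrow\ \tau_l\le2\lambda .
$$

**Proof.** Condition on the training sample, and let $\Phi$ stack the vectors $w_t^{1/2}S_t^{-1/2}\phi_t$. Then $K(v,v')=\Phi(v)^\top\Phi(v')$. With $\mu=P_0U_l\Phi$, the conditional mean of $X_l$ is $m(m-1)|\mu|^2=\tau_l$.

The matrix $P_0\Phi\Phi^\top$ has Frobenius norm $\|K\|$, and $|U_l|\le1/\delta$. Hence $P_0(U_l\Phi^\top\mu)^2\le\delta^{-2}\|K\||\mu|^2$. The variance formula for U-statistics now bounds the conditional variance of $X_l$ by

$$
4m(m-1)(m-2)\delta^{-2}\|K\||\mu|^2+2m(m-1)\delta^{-4}\|K\|^2\le C(\kappa\tau_l+\kappa^2).
$$

By Chebyshev's inequality, $|X_l-\tau_l|\le(\tau_l+\lambda)/4$ fails with conditional probability at most $C(\kappa/\lambda+\kappa^2/\lambda^2)$. When it holds, so do both implications. Take expectations using Lemma 2, and sum over $l$. □

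**Bias of the selected candidate.** By Lemmas 1 and 3, with probability at least $1-C/\lambda$ both implications hold and $|\hat\theta-\theta_0|_{S_0}^2\le\lambda b_0^2$ for every $l\ge2$ with $l>j$. Work on this event.

If $j\ge2$, then $E_0(U_j\mid W^{j-1})=0$, so $\tau_j=0$ and candidate $j$ passes. Hence $l_n\ge j$ in all cases. By (1),

$$
R_n=P_0U_{l_n}(h-h_{n,l_n}).
$$

If $l_n=j$, this is zero because $h-h_{n,j}$ is a function of $W^j$. It is also zero if $j=0$ and $l_n=1$. Otherwise $l=l_n$ satisfies $l\ge2$, $l>j$ and $\tau_l\le2\lambda$. Using (3), Lemma 1 and $\sum_tb_t^2/w_t=B^2$, we obtain

$$
\begin{aligned}
|R_n|&\le|\mu_0^\top(\theta_0-\hat\theta)|+\sum_{t\ge1}|\mu_t^\top\theta_t|+\epsilon_T/\delta\\
&\le\sqrt\lambda\sum_tb_t\,(\mu_t^\top S_t^{-1}\mu_t)^{1/2}+\epsilon_T/\delta\\
&\le\sqrt\lambda\,B\Big\{\frac{\tau_l}{m(m-1)}\Big\}^{1/2}+\epsilon_T/\delta
\ \le\ 2\lambda B/m+\epsilon_T/\delta .
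\end{aligned}\tag{4}
$$

This proves (2).

**Size of $r_n$.** In case (D), $r_n=k^{1/2}(k\wedge m)^{1/4}/m$. In the other cases put $\beta=s/d$, and recall that $k_t$ grows geometrically from $k_0\asymp m^{1/3}$.

In case (S),

$$
r_n\le C\Big\{m^{-3/4}+m^{-1/2}\sum_{k_t\le m}k_t^{1/4-\beta}+m^{-3/4}\sum_{k_t>m}k_t^{1/2-\beta}+m^{-3\beta/2}\Big\}.
$$

The second term is $o(m^{-1/2})$ if $\beta>1/4$. Otherwise it is $O(m^{-1/4-\beta}\log m)=O(m^{-3\beta/2})$. The third term is $O(m^{-3\beta/2})$ if $\beta<1/2$, and $O(m^{-3/4}\log m)$ otherwise.

In case (SB), $(k_t+m)^{1/2}\nu_t^{1/4}\le(2m)^{1/2}k_t^{1/4}$ for every $t$, so

$$
r_n\le C\Big\{m^{-3/4}+m^{-1/2}\sum_tk_t^{1/4-\beta}+m^{-2\beta}\Big\}.
$$

The middle term is $o(m^{-1/2})$ if $\beta>1/4$ and $O(m^{-2\beta})$ if $\beta<1/4$. At $\beta=1/4$ it is $O(m^{-1/2}\log m)$.

In each case of the theorem, therefore, $r_n\wedge1\le C\rho_n+o(n^{-1/2})$.

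**Conclusion.** We have $\psi_n-\psi_0=(P_n^e-P_0)D_n+R_n$. The function $D_n$ is bounded by a constant and is independent of the evaluation sample. In particular $|R_n|\le C$, so $r_n$ may be replaced by $r_n\wedge1$ in (2). The rate follows from (2) and Chebyshev's inequality. If $\sqrt n\rho_n\to0$, then (2) gives $R_n=o_P(n^{-1/2})$ uniformly.

The variance of $D_n$ under $P_0$ is at least $P_0A(Y-\bar Q_0)^2/\bar g_{l_n}^2\ge a$. By boundedness, $\sigma_n^2$ estimates it with error $O_P(n^{-1/2})$. The Berry–Esseen theorem, applied conditionally on the other two samples, gives the uniform normal limit. □

### Proof of Theorem 3.

Condition on the preliminary estimate $\xi'$, and suppose that $|\xi'-\xi_0|\le\lambda^{1/4}m^{-1/2}$. This event has probability arbitrarily close to one, uniformly over $\mathcal P$, when $\lambda$ and $n$ are large. On it, replacing $\xi_0$ by $\xi'$ changes $\bar Q$ and each $U_l$ by at most $C\lambda^{1/4}m^{-1/2}$ in supremum norm.

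In Lemma 1 this adds at most that amount to each $|\Delta_i|$. Hence $E|\hat\theta-\theta_0|_{S_0}^2\le C\sqrt\lambda\,b_0^2$, and $|\hat\theta-\theta_0|_{S_0}^2\le\lambda b_0^2$ with probability at least $1-C/\sqrt\lambda$.

Let $\tau_l$ and $\tau_l'$ be computed at $\xi_0$ and $\xi'$. As a function of $U_l$, $\sqrt{\tau_l}$ is a seminorm bounded by $(m\kappa P_0U_l^2)^{1/2}$. By Lemma 2, with probability at least $1-C/\lambda$,

$$
\big|\sqrt{\tau_l'}-\sqrt{\tau_l}\big|\le C\lambda^{1/4}\sqrt\kappa\le\sqrt{\lambda/2}.
$$

Lemma 3 applies to $\tau_l'$. A correct candidate has $\tau_j'\le\lambda/2$ and passes. Every passing candidate has $\tau_l'\le2\lambda$, and so $\tau_l\le5\lambda$. The argument leading to (4) now gives $|P_0D_{n,\xi_0}-\psi_0|\le C\lambda(r_n\wedge1)$.

Let $\xi_n$ be the estimate from the evaluation sample. Since the derivatives are bounded, a Taylor expansion gives, uniformly,

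$$
P_n^eD_{n,\xi_n}=P_n^eD_{n,\xi_0}+c_n^\top(\xi_n-\xi_0)+O_P(1/n).
$$

Both claims follow from the asymptotic linearity of $\xi_n$. □

### Proof of Theorem 4.

Write $V=W^{J-1}$, and let $\Theta(P)=\Psi(P)-P\bar Q$ be the mean of the residual.

**Distributions within a stratum.** Fix $v$, and put $g_z=\bar g_J(w_z(v))$ for $z=\pm1$. Choose probabilities $\pi_z$ with $\sum_z\pi_zg_z=\bar g_{J-1}(v)$. The crossing condition gives $\pi_z\ge c_0$.

For $u\in[0,c_0]$ and $\sigma=\pm1$, define the law $R^\sigma_{v,u}$ as follows. Let $W=w_z(v)$ with probability $\pi_z$. Let $Y$ be binary, and zero when $A=0$. Let

$$
\bar g_0(w_z(v))=g_z+\sigma zc_0^2/\pi_z,\qquad \bar Q_0=\bar Q+\sigma u .
$$

These are valid probabilities, and $\bar g_0\ge\delta$. The mean of $A$ is $\bar g_{J-1}(v)$ and the residual is the constant $\sigma u$, as $\mathcal M_{J-1}$ requires.

Let $F_{v,u}=(R^{+}_{v,u}+R^{-}_{v,u})/2$. Its propensity score is $g_z$, as $\mathcal M_J$ requires. Its residual is $uzc_0^2/(\pi_zg_z)$, with mean

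$$
uc_0^2(1/g_+-1/g_-)\le-2c_0^3u. \tag{5}
$$

The law $F_{v,0}$ meets the requirements of both models. Each $R^\sigma_{v,u}$, and hence $F_{v,u}$, has density at most 4 with respect to $F_{v,0}$, since the treatment and outcome factors are each at most 2.

**The term $n^{-1/2}$.** Take $V$ uniform on its range, and compare the conditional laws $F_{v,0}$ and $F_{v,u}$. Both distributions lie in $\mathcal M_J$. By (5), their values of $\Psi$ differ by at least $2c_0^3u$. They have the same law of $(W,A)$, and their outcome regressions differ by at most $u$, so their chi-square divergence is at most $2u^2/c_0$. Taking $u$ to be a small multiple of $n^{-1/2}$ brings the two sample laws within $1/3$ in total variation. This proves the theorem when $\rho_n\le Mn^{-1/2}$, for any fixed $M$.

**Reduction to two priors.** Suppose now that $\rho_n>Mn^{-1/2}$. We construct priors $\Pi_0$ on $\mathcal M_J$ and $\Pi_1$ on $\mathcal M_{J-1}$ whose mixture laws for the sample are within $1/10$ in total variation. They will satisfy

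$$
\Pi_0(\Theta\le-2c_1\rho_n)\to1,\qquad \Pi_1(\Theta\ge-c_1\rho_n)\to1, \tag{6}
$$

for a constant $c_1>0$ that does not depend on $M$.

This suffices. Suppose that $\Pr_P\{|\psi_n-\Psi(P)|\ge c_1\rho_n/4\}<1/3$ for all $P$ in the two models. By Chebyshev's inequality, the sample mean $P_n\bar Q$ is within $c_1\rho_n/4$ of $P\bar Q$ except with probability $4/(c_1M)^2$. Comparing $\psi_n-P_n\bar Q$ with $-3c_1\rho_n/2$ then gives a test between the mixtures with total error at most $2/3+8/(c_1M)^2+o(1)$. For large $M$ and $n$ this is less than $9/10$, a contradiction.

**Priors in cases (D) and (S).** We use distinct points $v_0,v_1,\dots,v_{k'}$.

In case (D), take $k'=\min(k-1,\lfloor n^{3/2}\rfloor)$ and $u=c_0$. Here $k'\to\infty$, since $\rho_n>Mn^{-1/2}$ forces $k\ge M^{4/3}n^{2/3}$.

In case (S), take $k'=\lfloor n^{3/2}\rfloor$, place the points on a grid with spacing of order $k'^{-1/d}$, and let $u$ be a small multiple of $k'^{-s/d}$. Any assignment of the values $0,\pm u$ to these points extends, by disjoint smooth bumps, to a member of $\mathcal H_{J-1}$.

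For a small constant $\varepsilon\le1/4$, put

$$
N=k'\wedge n,\qquad p=\frac N{2k'},\qquad \eta=\frac{\varepsilon N^{1/4}}{\sqrt{k'}} .
$$

Then $\eta\le1/4$, $k'\eta\le n$, and $uk'\eta/n\asymp\rho_n$.

Give $v_0$ weight $2n$ and conditional law $F_{v_0,0}$. Independently for each $i\ge1$, make stratum $i$ *heavy* with probability $p$ and *light* otherwise. A heavy stratum has weight 1 and law $F_{v_i,0}$. A light stratum has weight $\eta$. Its law is $F_{v_i,u}$ under $\Pi_0$, and $R^{\sigma_i}_{v_i,u}$ under $\Pi_1$, where the $\sigma_i$ are independent fair signs. Let $P$ be the mixture of these laws with weights divided by their sum $\Omega$. Then $P\in\mathcal M_J$ under $\Pi_0$, and $P\in\mathcal M_{J-1}$ under $\Pi_1$.

By Chebyshev's inequality, with probability tending to one, there are at most $n$ heavy strata, there are at least $k'/3$ light strata, and the signs of the light strata sum to at most $k'^{2/3}$ in absolute value. On this event $2n\le\Omega\le4n$. By (5), $\Theta\le-c_0^3uk'\eta/(6n)$ under $\Pi_0$, whereas $|\Theta|\le uk'^{2/3}\eta/(2n)$ under $\Pi_1$. This gives (6).

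To compare the mixtures, first draw a Poisson$(\Omega)$ number of observations from $P$. Each stratum then receives a Poisson number of observations with mean equal to its weight. Under either mixture, the lists of observations from different strata are independent. The list from $v_0$ has the same law under both.

For stratum $i\ge1$, let $f_0,f_1$ be the two densities of its list, taken with respect to $F_{v_i,0}^{x}$ on lists of length $x$. They agree for $x\le1$, by the definition of $F_{v_i,u}$. For $x\ge2$, the heavy component gives $f_0\ge pe^{-1}/x!$, and the density bound gives $|f_1-f_0|\le(4\eta)^x/x!$. The chi-square divergence for this stratum is thus at most

$$
\frac ep\sum_{x\ge2}\frac{(4\eta)^{2x}}{x!}\le\frac{e(4\eta)^4}p=\frac{512e\,\varepsilon^4}{k'} .
$$

For all strata together it is at most $\exp(512e\,\varepsilon^4)-1$. Choose $\varepsilon$ so that the total variation distance is at most $1/20$.

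Now pool the observations, order them at random, and keep the first $n$. This gives an independent sample of size $n$ from $P$, unless fewer than $n$ were drawn. That event has probability tending to zero because $\Omega\ge2n$. The mixtures for fixed sample size are therefore within $1/10$ for large $n$.

**Priors in case (SB).** Let $V$ be uniform, and cut $[0,1]^d$ into $k'$ equal cubes, where $10n^2\le k'\le Cn^2$. On each cube let $u(v)$ be a rescaled copy of a fixed nonnegative smooth bump supported in the interior, with height a small multiple of $k'^{-s/d}$. Then $\bar u=\int u\asymp\rho_n$. Moreover, $\sigma u\in\mathcal H_{J-1}$ for every sign function $\sigma$ that is constant on cubes.

Let $\Pi_0$ be concentrated on the distribution with conditional laws $F_{v,u(v)}$. Under $\Pi_1$ use $R^{\sigma(v)}_{v,u(v)}$, with an independent fair sign on each cube. Given values $V_1,\dots,V_n$ in distinct cubes, the two mixtures coincide. Their total variation distance is thus at most $n^2/k'\le1/10$.

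By (5), $\Theta\le-2c_0^3\bar u$ under $\Pi_0$. Under $\Pi_1$, $\Theta$ is $\bar u$ times an average of $k'$ independent fair signs. This gives (6) and completes the proof. □
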